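# A Square-Root Law for Deletions in Streams of Distinct Records

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate range counting over a stream in which each record is inserted at most once and at least a $1/\alpha$ fraction of the records survive deletion. The permitted error is $\varepsilon$ times the number of survivors. The standard solution runs an insertion-only summary with accuracy $\varepsilon/\alpha$.

We show that accuracy $\varepsilon/\sqrt\alpha$ suffices for *every* family of ranges on a finite domain. Our randomized one-pass algorithm answers any given query with probability $2/3$. The memory it keeps between updates is at most a polylogarithmic factor larger than the smallest static summary of that accuracy.

We then prove that the square root is optimal. For halfspaces in any fixed dimension $d\ge2$, on a sufficiently large polynomial grid, the space complexity is $\min\{(\alpha/\varepsilon^2)^{d/(d+1)},\varepsilon^{-2}\}$ up to polylogarithmic factors, for every $\alpha\ge1$. The lower bound holds for arbitrary randomized one-pass algorithms. In contrast, if points may repeat and the algorithm is deterministic, the standard solution is essentially optimal for halfspaces when $\alpha\le c\,\varepsilon^{-d}$.

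## 1 Introduction

A random sample of $O(\varepsilon^{-2})$ points estimates the fraction of a data set in any given range to within $\varepsilon$. Geometric summaries need far less space, because they adapt to the positions of the points. This adaptivity becomes a liability when points can be deleted. By the time a deletion arrives, the summary has changed and no longer knows where the point was counted.

Hershberger, Shrivastava, Suri, and Tóth [11, Section 4.2] met this difficulty in their adaptive spatial partitioning scheme. They proposed the *monotone turnstile model*, in which a fixed fraction of the insertions survive, and compensated for deletions by scaling the error parameter by that fraction. Such streams are now called bounded-deletion streams [13]. The scaling idea applies to any summary: if a $1/\alpha$ fraction survives, summarize the insertions and the deletions separately, each with accuracy $\varepsilon/2\alpha$. We ask whether this price is necessary.

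**The model.** Let $X$ be a finite domain, and let $\mathcal F$ be a family of functions $X\to[0,1]$, such as indicators of ranges. A *record* is a point of $X$ with an optional key, and there are $U\ge|X|$ possible records. Except in Section 5, **each record is inserted at most once**, and may later be deleted. Records with different keys may share a location.

Let $P$ be the set of live records and let $N=|P|$. The stream is *$\alpha$-bounded* if it contains at most $\alpha N$ insertions when the query is asked. Given $f\in\mathcal F$, the algorithm must estimate $f(P)=\sum_{x\in P}f(x)$ within $\varepsilon N$, with probability at least $2/3$. The parameters $\alpha\ge1$ and $0<\varepsilon<1$ are known in advance. The stream and the query do not depend on the algorithm's coins. Space means the number of bits kept between updates, and a tilde hides factors polylogarithmic in $U$, $\alpha$, $1/\varepsilon$, and the stream length.

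We compare with the offline problem. Let $\operatorname{stat}(\eta)\ge1$ be the least number of bits in an encoding of finite multisets of $X$ from which the average of any given $f\in\mathcal F$ can be recovered within $\eta$, with probability $2/3$. The encoder sees the whole multiset and shares free random bits with the decoder.

We prove two main results.

- For every $\mathcal F$, space $\tilde O(\operatorname{stat}(\varepsilon/\sqrt\alpha))$ suffices (Theorem 2.3).
- For halfspaces in fixed dimension $d\ge2$, on a grid of side at least $\varepsilon^{-180}$, every algorithm needs $\tilde\Omega(\min\{(\alpha/\varepsilon^2)^{d/(d+1)},\varepsilon^{-2}\})$ bits (Theorem 4.1).

### 1.1 Sample Applications

**Halfspaces, balls, and simplices.** For these ranges on sufficiently large polynomial grids, the two theorems and plain sampling determine the space for every $\alpha$. In the plane, omitting polylogarithmic factors, the bounds are as follows.

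| | Space | Reaches $\varepsilon^{-2}$ at |
|---|---|---|
| Scaling or sampling | $\min\{\alpha^{4/3}\varepsilon^{-4/3},\ \varepsilon^{-2}\}$ | $\alpha=\varepsilon^{-1/2}$ |
| This paper (tight) | $\min\{\alpha^{2/3}\varepsilon^{-4/3},\ \varepsilon^{-2}\}$ | $\alpha=\varepsilon^{-1}$ |

In $d$ dimensions, geometry gives a polynomial advantage over sampling exactly when $\alpha$ is polynomially smaller than $\varepsilon^{-2/d}$.

**Other queries.** Theorem 2.3 uses no geometry. Any coreset or static sketch with additive error for bounded functions, such as kernel densities, gives a space bound under deletions. This general statement concerns space only. For halfspaces we also give a polynomial-time implementation.

**Deterministic summaries.** The scheme of [11] is deterministic and allows repeated points. In that setting, we show that halfspace counting needs $\Omega((\alpha/\varepsilon)^{2d/(d+1)})$ bits for $\alpha\le c\,\varepsilon^{-d}$ (Theorem 5.1). Scaling is therefore essentially optimal there.

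### 1.2 Related Previous Work

Without deletions, much is known. Halfspaces have $\varepsilon$-approximations of size $O(\varepsilon^{-2d/(d+1)})$ by Matoušek [16], and this is optimal by Alexander's discrepancy bound [2]. Bagchi et al. [3], Suri, Tóth, and Zhou [18], and Agarwal et al. [1] maintain $\varepsilon$-approximations over streams by merging and reducing. Huang and Yi [12] derive communication lower bounds from discrepancy. Optimal space is known for static planar rectangle counting [20], and $O(1/\varepsilon)$ words suffice for streaming quantiles [10].

With unrestricted deletions, a random sample can still be maintained [9]. Axis-parallel boxes on a grid have linear sketches of size $\tilde O(1/\varepsilon)$ [8], so the square-root law is not tight for every family. Bulánek et al. [5] extend such sketches to query matrices with a good factorization. For halfspaces, their bound grows polynomially with the side of the grid.

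Jayaram and Woodruff [13] study bounded deletions systematically, replacing logarithmic factors by $\log\alpha$ for several problems. KLL$^\pm$ [22] maintains quantiles in $\tilde O(\alpha^{3/2}/\varepsilon)$ space, and SpaceSaving$^\pm$ [21] maintains frequencies with $O(\alpha/\varepsilon)$ counters. These results allow repeated items. For halfspaces on large grids, we know of no earlier improvement on scaling or sampling. The reduction of turnstile algorithms to linear sketches [15] uses very long streams and fails in several restricted models [14]. Our lower bound works directly with arbitrary algorithms.

Our algorithm combines hash-based sampling [9], merging and reducing, and the classical idea of a control variate. Our lower bound uses information and Hellinger distance in the manner of Bar-Yossef et al. [4]. Its finite-difference test vectors follow Chazelle, Matoušek, and Sharir [6], and its last step is a Cramér–Rao type argument.

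## 2 Corrected Samples

We keep a sample that is too small to answer queries by itself, together with a summary of that sample's error. The error is a combination of the updates with mean-zero weights. Such weights add up in quadrature, which is the source of the square root.

Throughout this section, let
$$\eta=\varepsilon/\sqrt\alpha,\quad L=\lceil\log_2(2U\alpha/\varepsilon)\rceil,\quad k=C_0L\operatorname{stat}(\eta),\quad m=16kL^4,\quad s=C_1mL^2,$$
where $C_0$ and $C_1$ are sufficiently large integer constants. The stream has at most $2U\le2^L$ updates. Unmarked norms are Euclidean or spectral.

We use two standard facts about mutual information, measured in nats.

* **(I1)** If $t_1,\dots,t_n$ are independent given $C$, and $M$ takes at most $2^S$ values, then $\sum_iI(t_i;M\mid C)\le S$.
* **(I2)** If $t$ is a uniform sign, then $\mathbb E\big[\mathbb E[t\mid M]^2\big]\le2I(t;M)$.

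### 2.1 Data Structure

Hash the records to $L$-bit strings with a pairwise independent function. For each rate $p=2^{-i}$, $0\le i\le L$, let $\xi_p(r)$ indicate that the hash of record $r$ begins with $i$ zeros.

Suppose update $t$ concerns record $r_t$ at point $x_t$. Let $e_t=1$ for an insertion and $e_t=-1$ for a deletion. For every rate $p$,
$$f(P)=\frac1p\sum_{r\in P}\xi_p(r)f(r)+\sum_t\omega_tf(x_t),\qquad \omega_t=e_t\Big(1-\frac{\xi_p(r_t)}p\Big).\tag{1}$$
The data structure has one part for each term.

The **sample** recovers the first term. Identify the records with distinct residues modulo a prime in $(U,2U]$. For each rate, maintain the number of live sampled records and their first $\min\{40s,U\}$ power sums. By Newton's identities, these determine the live sampled records whenever there are at most $40s$ of them.

The **correction tree** approximates the second term. A *block* of level $j$ represents $2^jm$ consecutive updates by a list of points, each carrying one real weight per rate. A block of level 0 lists its points $x_t$ with the weights $\omega_t$. We keep at most one block per level, plus a buffer of fewer than $m$ recent updates.

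To answer a query, choose the smallest rate with $pN\ge s$, or $p=1$ if $N<s$. Evaluate the first term of (1) from the sample. Replace the second term by the weighted sum of $f$ over the blocks and the buffer.

### 2.2 Maintaining the Summary

A full buffer becomes a block of level 0. Two blocks of the same level are merged into one block of the next level. A merge must roughly halve the number of points by a linear map that is chosen without looking at the weights.

Two lemmas provide this map. Given points $x_1,\dots,x_\ell$, we identify $f$ with the vector $(f(x_i))_i\in\mathbb R^\ell$.

**Lemma 2.1.** *For any $\ell\le2^L$ points, there is a subspace $V\subseteq\mathbb R^\ell$ of dimension at most $k$ such that every $f\in\mathcal F$ lies within distance $4\eta\ell$ of $V$.*

*Proof.* Choose $\chi\in\{\pm1\}^\ell$ uniformly. Record the size of the multiset $\{x_i:\chi_i=1\}$, together with $O(\log(2/\eta))$ independent static encodings of it. This takes $b=O(L\operatorname{stat}(\eta))$ bits. By taking a median, we can estimate the sum of any given $f$ over the multiset within $\eta\ell$, except with probability $\eta^2$. After clipping, this estimates $\langle f,\chi\rangle$ with mean squared error at most $8\eta^2\ell^2$.

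Let $\beta$ be the conditional mean of $\chi$ given these bits and the shared coins, and let $G=\mathbb E\beta\beta^{\mathsf T}$. The expected conditional covariance of $\chi$ is $I-G$. Since the conditional mean minimizes squared error,
$$0\preceq G\preceq I,\qquad f^{\mathsf T}(I-G)f\le8\eta^2\ell^2.$$
By (I1) and (I2), $\operatorname{tr}G\le2b$. Let $V$ be spanned by the eigenvectors of $G$ with eigenvalue above $1/2$. Then $\dim V\le4b\le k$, and $\operatorname{dist}(f,V)^2\le2f^{\mathsf T}(I-G)f$. □

**Lemma 2.2.** *Let $V\subseteq\mathbb R^\ell$ have dimension at most $k$, where $\ell\le2^L$. There are a set $J$ of at most $\ell/2+16kL^3$ coordinates and a linear map $\Phi:\mathbb R^\ell\to\mathbb R^J\subseteq\mathbb R^\ell$ such that $\|\Phi\|^2\le2(1+1/L)$ and $\langle v,\Phi w\rangle=\langle v,w\rangle$ for all $v\in V$ and $w\in\mathbb R^\ell$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$, let $u_i$ be its $i$th column, and put $A_i=u_iu_i^{\mathsf T}$. Then $\sum_iA_i=\Pi$ and $\sum_i\|u_i\|^2\le k$. Call $i$ *heavy* if $\|u_i\|^2>1/(16L^3)$. There are at most $16kL^3$ heavy indices.

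For symmetric matrices of order $\ell$ and independent uniform signs, the matrix Khintchine inequality [19, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum\chi_iA_i\Big\|\le\Big(2\ln(2\ell)\,\Big\|\sum A_i^2\Big\|\Big)^{1/2}.$$
Over the indices that are not heavy, $\|\sum A_i^2\|\le1/(16L^3)$. So some signing of these indices has $\|\sum\chi_iA_i\|\le1/(2L)$.

Let $J$ consist of the heavy indices and the smaller sign class. Then $\Gamma=\sum_{i\in J}A_i\succeq\frac12(1-\frac1{2L})\Pi$. Define $\Phi w$ as the restriction of $\Gamma^{-1}\Pi w$ to $J$, with the inverse taken on $V$. For $v\in V$,
$$\langle v,\Phi w\rangle=v^{\mathsf T}\Gamma\Gamma^{-1}\Pi w=\langle v,w\rangle.$$
Finally, $\|\Phi w\|^2=(\Pi w)^{\mathsf T}\Gamma^{-1}\Pi w\le2(1+1/L)\|w\|^2$. □

To merge two blocks, concatenate their lists, choose $V$ and $\Phi$ by the lemmas, and apply $\Phi$ to the weight vector of each rate. These choices depend only on the listed points, so they are independent of the hash function. Merges have three properties.

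* **(M1)** A block of level $j\le L$ has at most $m+16jkL^3\le2m$ points.
* **(M2)** $\|\Phi\|^2\le2(1+1/L)$.
* **(M3)** For each $f$, the error $\langle f,w-\Phi w\rangle$ is a linear form in $w$ of norm $O(\eta m)$.

For (M3), note that $w-\Phi w$ is orthogonal to $V$. We may therefore replace $f$ by $f-\Pi f$, which has norm at most $16\eta m$.

### 2.3 Complexity Analysis

**Theorem 2.3.** *For every family $\mathcal F$ of $[0,1]$-valued functions on a finite domain, there is a randomized one-pass algorithm for $\alpha$-bounded streams of distinct records that keeps $O(\operatorname{stat}(\varepsilon/\sqrt\alpha)\,L^9)$ bits between updates. It estimates any given $f(P)$ within $\varepsilon N$ with probability at least $2/3$.*

*Proof.* Fix $f$, and let $n\le2\alpha N$ be the number of updates. Consider a merge of two blocks of level $j$. By (M2), their weights arise from the original weights $\omega_t$ by a linear map of squared norm at most $2^j(1+1/L)^j\le3\cdot2^j$. By (M3), the error of this merge is a linear form in the $\omega_t$ of squared norm $O(2^j\eta^2m^2)$.

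There are at most $n/(2^{j+1}m)$ such merges, and they involve disjoint sets of updates. Their combined error is thus a linear form of squared norm $O(\eta^2mn)$. By the triangle inequality over the levels, the total error of the correction tree is $\sum_t\rho_t\omega_t$, where $\rho$ does not depend on the hash function and
$$\|\rho\|^2=O(L^2\eta^2mn)=O(L^2m\,\varepsilon^2N).$$

Now group the terms by record. Each record occurs in at most two updates. The variables $1-\xi_p(r)/p$ are pairwise independent, with mean zero and variance at most $1/p$. Hence the error has second moment at most $2\|\rho\|^2/p$. If $p=1$, the error is zero. Otherwise $1/p\le N/s$, and the second moment is at most $\varepsilon^2N^2/100$ when $C_1$ is large. So the error exceeds $\varepsilon N/2$ with probability at most $1/25$. Since $pN<2s$, sample recovery fails with probability at most $1/20$.

All weights have magnitude $2^{O(L)}$. There are at most $2^L$ merges, and by (M2) any rounding error is amplified by a factor $2^{O(L)}$. Storing each weight with $O(L)$ bits therefore adds less than $\varepsilon N/2$ to the error.

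By (M1), the tree holds $O(mL)$ points with $L+1$ weights each, or $O(mL^3)$ bits. The samples take $O(sL^2)=O(mL^4)$ bits. Finally, $m=O(L^5\operatorname{stat}(\eta))$. □

## 3 Applications

### 3.1 Geometric Range Counting

Write $[R]=\{0,\dots,R-1\}$ and fix $d\ge2$. Matoušek, Welzl, and Wernisch [17] show that a range space with dual shatter function $O(t^d)$ has $\eta$-approximations of size $O(\eta^{-2d/(d+1)}\log(2/\eta))$. This covers halfspaces, balls, and simplices in $\mathbb R^d$. On $[R]^d$, these ranges therefore have $\operatorname{stat}(\eta)=\tilde O(\eta^{-2d/(d+1)})$.

We can also omit the correction tree. The first term of (1) is an unbiased estimate of variance at most $N^2/s$, so it suffices by itself when $s=\Theta(\varepsilon^{-2})$. Taking the better option gives the following.

**Corollary 3.1.** *Halfspace, ball, and simplex counting on $[R]^d$, over $\alpha$-bounded streams of distinct records, can be done with $\tilde O(\min\{(\alpha/\varepsilon^2)^{d/(d+1)},\varepsilon^{-2}\})$ bits.*

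### 3.2 An Explicit Merge for Halfspaces

Chazelle and Welzl [7] construct in polynomial time a spanning path on any $2m$ points such that each halfspace separates the endpoints of $O(m^{1-1/d})$ edges. Take every other edge. Let $\Phi$ add the weight of one endpoint of each chosen edge to the weight of the other endpoint, and discard the first.

This leaves $m$ points and has $\|\Phi\|^2=2$. The error form has squared norm $O(m^{1-1/d})$. Thus (M1)–(M3) hold with $m=\lceil\eta^{-2d/(d+1)}\rceil$. The proof of Theorem 2.3 applies with this $m$ and $s=C_1mL^2$, and gives a polynomial-time algorithm for halfspaces within the bound of Corollary 3.1.

## 4 A Matching Lower Bound

**Theorem 4.1.** *Fix $d\ge2$. Let $\varepsilon$ be sufficiently small, $\alpha\ge1$, and $R\ge\varepsilon^{-180}$. Every randomized one-pass algorithm for halfspace counting on $[R]^d$ over $\alpha$-bounded streams uses*
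$$\Omega\Big(\min\{(\alpha/\varepsilon^2)^{d/(d+1)},\ \varepsilon^{-2}\}\big/\log^4(1/\varepsilon)\Big)$$
*bits. This holds even if all inserted points have distinct locations and all insertions precede all deletions.*

On a finite grid, every halfspace has the same trace as some ball and some simplex. So the theorem applies to those ranges too.

The hard stream contains many randomly sheared copies of one configuration. The copies grow and are eliminated in a tournament, and the query concerns the winner. An algorithm would like to keep counters adapted to the winner's shear. At the start it cannot know that shear. If it starts later, it must cope with deletions of points that it never counted.

In Sections 4 and 5, constants may depend on $d$, and the letters $k,m,s$ are reused.

### 4.1 The Configuration

Let $1\le g\le m$ be integers, with $m$ large. A *cell* is a pair $c=(x,y)\in[m]^{d-1}\times[(d+1)m]$. Let $K=(d+1)m^d$ be the number of cells, and put $q=K^{10}$. Each cell has $g$ *slots*, so there are $n_0=gK$ slots.

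A *frame* is a pair $\varphi=(A,B)\in[q^4]\times[q^8]$. A *mark* is a triple $\zeta=(s,u,v)\in\{\pm1\}\times[q]\times[q^2]$. A frame, a slot in cell $(x,y)$, and a mark determine the point $z=(z',z_d)\in[q^9]^d$ with
$$z'=q^3x+(u,0,\dots,0),\qquad z_d=q^3\Big(y+\frac{1-s}2\Big)+v+Az_1+B.$$
The sign $s$ places the point in row $y$ or row $y+1$, and $u,v$ perturb it slightly. Let $\mu$ be the distribution of $z$ when the frame, slot, and mark are independent and uniform.

The first lemma says that no fixed function of frames and slots helps to infer the sign of a typical point.

**Lemma 4.2.** *Let the frame $\varphi$, slot $k$, and mark be independent and uniform. For any function $\psi(\varphi,k)\in[-1,1]$, the function $\Psi(z)=\mathbb E[s\,\psi(\varphi,k)\mid z]$ satisfies $\mathbb E\Psi(z)^2\le2/\sqrt q$.*

*Proof.* Generate $\tilde z$ from the same frame and slot, with an independent mark $(\tilde s,\tilde u,\tilde v)$. By Cauchy–Schwarz,
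$$\mathbb E\Psi(z)^2=\mathbb E[s\psi\Psi(z)]\le\mathbb E\big|\mathbb E[s\Psi(z)\mid\varphi,k]\big|\le\big(\mathbb E[s\tilde s\,\Psi(z)\Psi(\tilde z)]\big)^{1/2}.$$
Since $|\Psi|\le1$, the event $u=\tilde u$ contributes at most $1/q$ to the last expectation.

Otherwise, fix $k,s,u,v,\tilde u$. Write $q^3=\kappa(\tilde u-u)+\rho$ with integers $|\kappa|\le q^3$ and $0\le\rho<q$. Changing $\tilde s$ from $1$ to $-1$ leaves both points unchanged if we also replace
$$(A,B,\tilde v)\quad\text{by}\quad(A-\kappa,\ B+\kappa z_1,\ \tilde v-\rho).$$
This shift changes the uniform distribution of $(A,B,\tilde v)$ by at most $q^3/q^4+q^6m/q^8+q/q^2\le3/q$ in total variation. The last expectation is therefore at most $4/q$. □

A *query* is a uniformly random pair $(a,b)\in[0,1]^{d-1}\times[0,m)$. For $0\le j\le d$, define the layer of cells
$$W_j=\{(x,\lfloor a\cdot x+b\rfloor+j):x\in[m]^{d-1}\},$$
and let $W=W_0\cup\dots\cup W_d$. The *test vector* $h\in\mathbb R^K$ equals $(-1)^j\binom dj$ on $W_j$ and is zero elsewhere. Thus $\|h\|^2=\binom{2d}dm^{d-1}$. Each fixed cell lies in $W_0$ with probability at most $1/m$.

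**Lemma 4.3.** *For every $w\in\mathbb R^K$, we have $\mathbb E_{a,b}\langle h,w\rangle^2=O(\|w\|^2/m)$.*

*Proof.* We have $h(x,y)=\phi(a\cdot x+b-y)$, where $\phi=\sum_j(-1)^j\binom dj\mathbf 1_{[-j,1-j)}$. Its Fourier transform satisfies
$$|\hat\phi(\omega)|=|2\sin\pi\omega|^d\,\frac{|\sin\pi\omega|}{\pi|\omega|}=O(\min\{|\omega|^d,|\omega|^{-1}\}).$$
Put $\hat w(\xi,\omega)=\sum_{x,y}w(x,y)e^{2\pi i(\xi\cdot x-\omega y)}$ and $E(\omega)=\int_{[0,1]^{d-1}}|\hat w(\xi,\omega)|^2d\xi$. The function $E$ has period 1, and its integral over a period is $\|w\|^2$.

Extend the integral over $b$ to the real line and apply Plancherel's theorem. Then use the periodicity of $\hat w$ in $\xi$. This gives
$$\mathbb E_{a,b}\langle h,w\rangle^2\le\frac1m\int|\hat\phi(\omega)|^2\,\mathbb E_a|\hat w(\omega a,\omega)|^2d\omega\le\frac1m\int|\hat\phi(\omega)|^2\Big(\frac{\lceil|\omega|\rceil}{|\omega|}\Big)^{d-1}E(\omega)\,d\omega.$$
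The factor multiplying $E(\omega)$ is $O(1/(1+\omega^2))$, and the lemma follows. □

### 4.2 The Hard Stream

Let $T=\lceil3\log_2K\rceil$. Make the following choices independently.

1. **Background.** Draw $K$ points from $\mu$.
2. **Decoys.** Draw $n_0$ points from $\mu$. Declare each *early* or *late* by a fair coin.
3. **Copies.** Create $2^{T-1}$ copies, each with a uniform frame. Give every slot of every copy a uniform mark and a *birth time* in $\{1,\dots,T\}$. The birth time equals $i$ with probability $2^i/(2^{T+1}-2)$.
4. **Tournament.** Let $\mathcal A_1$ contain all copies, and let $\mathcal A_{i+1}$ be a uniformly random half of $\mathcal A_i$. The single copy in $\mathcal A_T$ is the *winner*. Its frame is $\varphi^*$.

Phase 0 inserts the background and the early decoys. Phase $i\ge1$ inserts the points with birth time $i$ from the copies in $\mathcal A_i$. Phase 1 also inserts the late decoys. Within each phase, the points arrive in lexicographic order. Every point of the winner is eventually inserted.

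Let $Y$ be the multiset of inserted points that belong neither to the background nor to the winner. After phase $T$, draw an independent query. Delete $Y$ and all points of the winner whose cells lie outside $W$, in lexicographic order.

The number of survivors is $K+(d+1)m^{d-1}g$, which lies in $[K,2K]$. Each tournament phase inserts at most $n_0$ points from the copies in expectation. By a Chernoff bound, there are at most $4TgK\le K^2$ insertions in all, except with probability $e^{-\Omega(K)}$. Two points can coincide only if their values of $u$ agree. So with probability $1-O(K^{-3})$, the stream is $4Tg$-bounded and its inserted points are distinct.

### 4.3 What the Algorithm Knows About One Cell

Consider a deterministic algorithm with at most $2^S$ states, with its transitions extended arbitrarily to illegal streams. Let $M_i$ be its state after phase $i$.

Let $D_c$ be the sum of the winner's $g$ signs in cell $c$. Define the *view* of $c$ by
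$$O_c=(M_T,\ Y,\ \varphi^*,\ \text{the winner's marks outside }c),$$
and let $\beta_c=\mathbb E[D_c\mid O_c]$. The view omits the background, the birth times, and the coins of the decoys.

**Lemma 4.4.** *For every $\delta>0$ there is a $\gamma>0$ such that, for all sufficiently large $m$ and all $S\le\gamma K/T^2$,*
$$\frac1K\sum_c\mathbb E|\beta_c|\le\delta\sqrt g.$$

If the lemma failed, the view would have correlation about $1/\sqrt g$ with the sign of a single point $z$. We amplify that correlation by running $O(g)$ independent tournaments whose winners all contain $z$. We then move $z$ back to phase 0 without noticeably changing the outcome. There, the background and Lemma 4.2 rule the correlation out.

We use the Hellinger distance $\operatorname{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|$. It is a metric, bounds total variation, and does not increase under a common randomized map. Its square is jointly convex and is subadditive over products. Its square is also at most the relative entropy, which together with the triangle inequality gives the following.

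* **(I3)** If $t$ takes two values, each with probability at least $1/3$, then the two conditional distributions of any variable $V$ have squared Hellinger distance at most $6I(t;V)$.

*Proof of Lemma 4.4.* Suppose the inequality fails. Let $\sigma_c$ be the sign of $\beta_c$, regarded as a fixed function of the view and set to zero on impossible views. Choose a uniform slot $k$ of the winner, with cell $c$, mark $\zeta_k$, sign $s$, and point $z$. Put $\tau=\delta/(8\sqrt g)$. Then
$$\mathbb E[s\sigma_c]=\frac1{gK}\sum_c\mathbb E[D_c\sigma_c]=\frac1{gK}\sum_c\mathbb E|\beta_c|>8\tau.$$

Let $\Omega'$ consist of the decoys and their coins. Let $\Omega$ consist of $\Omega'$ and the background. The point $z$ has distribution $\mu$ and is independent of $\Omega$. Set $r=\lceil4096\,g/\delta^4\rceil$, and consider three experiments.

* **Experiment I.** Draw $(\Omega,z)$. Then draw $r$ independent *replicas* of the copies, the tournament, and the slot $k$ from their conditional distribution given $z$. Run the insertions of each replica.
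* **Experiment II.** Do the same, but in every replica set the birth time of the winner's slot $k$ to 1.
* **Experiment III.** Do the same, but in every replica insert $z$ in phase 0 instead.

In each experiment, let $Z$ be the average of $s\sigma_c$ over the replicas. By Chebyshev's inequality,
$$\Pr\big[\,|Z-\mathbb E[Z\mid\Omega,z]|\ge\tau\,\big]\le\frac1{r\tau^2}\le\frac{\delta^2}{64}.\tag{2}$$

**Step 1: $Z$ is often large in Experiment I.** Let $f=\mathbb E[s\sigma_c\mid\Omega,z]$. For a fixed cell $c$ and each of its slots $k$, put
$$\bar\sigma_c=\mathbb E[\sigma_c\mid\Omega,\varphi^*],\qquad\theta_k=\mathbb E[\sigma_c\mid\Omega,\varphi^*,\zeta_k]-\bar\sigma_c.$$
The marks are independent given $(\Omega,\varphi^*)$. So the $\theta_k$ are projections of $\sigma_c$ onto orthogonal subspaces, and $\sum_{k\in c}\mathbb E\theta_k^2\le1$. For the random slot $k$,
$$f=\mathbb E[s\theta_k\mid\Omega,z]+\mathbb E[s\bar\sigma_c\mid\Omega,z].$$
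The first term has second moment at most $1/g$. By Lemma 4.2, applied for each fixed $\Omega$, the second has second moment at most $2/\sqrt q\le1/g$. Thus $\mathbb Ef^2\le4/g$.

Since $\mathbb Ef>8\tau$, Cauchy–Schwarz gives $\Pr[f\ge4\tau]\ge(4\tau)^2/\mathbb Ef^2\ge\delta^2/16$. With (2),
$$\Pr\nolimits_{\rm I}[Z\ge2\tau]\ge3\delta^2/64.\tag{3}$$

**Step 2: Experiments I and II are close.** First consider a single replica. Let $V$ consist of $\Omega$, the slot $k$, all frames and marks, the tournament, $M_T$, and $Y$. Let $P_i$ be its distribution when the winner's slot $k$ has birth time $i$. We claim that
$$\operatorname{Hel}(P_i,P_{i+1})^2\le8S/n_0\qquad(1\le i<T).\tag{4}$$

Write $t_{jk}$ for the birth time of slot $k$ in copy $j$. Call the pair $(j,k)$ *ambiguous* if $j\in\mathcal A_{i+1}$ and $t_{jk}\in\{i,i+1\}$. Let $C$ record $\Omega$, all frames and marks, the sets $\mathcal A_1,\dots,\mathcal A_{i+1}$, the set of ambiguous pairs, and the birth times of all other pairs. Given $C$, the ambiguous birth times are independent, and each equals $i$ with probability $1/3$.

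Let $H_{jk}$ be the Hellinger distance between the distributions of $(C,M_{i+1})$ given $t_{jk}=i$ and given $t_{jk}=i+1$, both conditioned on $j\in\mathcal A_{i+1}$. By (I1) and (I3),
$$S\ge\sum_{j,k}I(t_{jk};M_{i+1}\mid C)\ge\frac16\sum_{j,k}\Pr[(j,k)\text{ is ambiguous}]\,H_{jk}^2.$$
Each of these probabilities is at least $2^{-i}\cdot3\cdot2^{i-T-1}$, and there are $2^{T-1}n_0$ pairs. Hence the average of $H_{jk}^2$ is at most $8S/n_0$.

The winner is a uniform member of $\mathcal A_{i+1}$, chosen independently of everything else. So conditioning on "$j$ wins" has the same effect on $(C,M_{i+1})$ as conditioning on $j\in\mathcal A_{i+1}$. Moreover, $V$ is determined by $(C,M_{i+1})$, $k$, and the rest of the tournament. In particular, $Y$ does not depend on the ambiguous birth times, because the ambiguous points are inserted in either case. Averaging over the winner and $k$ proves (4).

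The original distribution of $V$ is a mixture of the $P_i$, so its distance from $P_1$ is at most $T\sqrt{8S/n_0}$. The pair $(\Omega,z)$ is a function of $V$ with the same distribution in both cases, and the replicas are independent given this pair. By subadditivity, the distributions of $Z$ in Experiments I and II differ in total variation by at most
$$T\sqrt{8rS/n_0}.\tag{5}$$

**Step 3: Experiments II and III are close.** In both experiments, condition on the event that no winner has a slot other than its slot $k$ with birth time 1. This changes each experiment by at most $rn_02^{1-T}=O(\delta^{-4}/K)$ in total variation, since $g^2\le K$.

In each replica, list the points that the non-winning copies insert in phase 1. These $r$ lists are independent of $(\Omega,z)$. Now choose between the two experiments by a fair coin. This coin declares $z$ early or late, exactly as for a decoy. Thus $z$ and the decoys are $n_0+1$ independent points from $\mu$, each with an independent fair coin.

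Let $\mathbf M$ be the tuple of the $r$ states after phase 1. Let $\mathbf C$ consist of the background, the $r$ lists, and the $n_0+1$ points without their coins. The tuple $\mathbf M$ has $rS$ bits, and it depends symmetrically on the $n_0+1$ pairs of a point and a coin. By (I1) and symmetry,
$$I(\text{coin of }z;\mathbf M\mid\mathbf C)\le rS/n_0.$$
Given $\mathbf C$, the remaining data of the replicas are independent of all the coins. Together with $(\mathbf C,\mathbf M)$, these data determine $Z$. By (I3), the distributions of $Z$ in Experiments II and III differ by at most
$$\sqrt{6rS/n_0}+O(\delta^{-4}/K).\tag{6}$$

**Step 4: $Z$ is rarely large in Experiment III.** Here the background and the mark $\zeta_k$ affect the view $O_c$ only through $M_0$. Therefore
$$\mathbb E[\sigma_c\mid\Omega,\varphi^*,k,\zeta_k]=\psi_{M_0,\Omega'}(\varphi^*,k)$$
for a family of functions $\psi$ with values in $[-1,1]$. Since $M_0$ is determined by $(\Omega,z)$, we obtain $\mathbb E[Z\mid\Omega,z]=\Psi_{M_0,\Omega'}(z)$, in the notation of Lemma 4.2.

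For an independent point $\tilde z\sim\mu$, that lemma gives $\Pr[\Psi_{M_0,\Omega'}(\tilde z)\ge\tau]\le2/(\tau^2\sqrt q)$. Given $\Omega'$, the state $M_0$ is a symmetric function of $z$ and the $K$ background points, which are independent and identically distributed. So $I(z;M_0,\Omega')\le S/K$ by (I1). By Pinsker's inequality, replacing $\tilde z$ by $z$ changes the probability by at most $\sqrt{S/K}$. With (2),
$$\Pr\nolimits_{\rm III}[Z\ge2\tau]\le\frac{\delta^2}{64}+\frac2{\tau^2\sqrt q}+\sqrt{S/K}.\tag{7}$$

Finally, $r/n_0=O(\delta^{-4}/K)$. Combining (3) with (5)–(7) gives
$$\delta^2/32\le O\big(\delta^{-2}T\sqrt{S/K}\big)+O(\delta^{-4}/K).$$
This is false when $\gamma$ is small and $m$ is large. □

### 4.4 From Cells to Halfspaces

*Proof of Theorem 4.1.* Let $c_1>0$ be a sufficiently small constant. For an integer $1\le g\le(c_1/\varepsilon^2)^{1/d}$, put
$$m=\big\lfloor(c_1g/\varepsilon^2)^{1/(d+1)}\big\rfloor.\tag{8}$$
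Then $g\le m$ and $K\le\varepsilon^{-2}$. Hence $q^9\le R$ and $T\le T_0:=\lceil6\log_2(1/\varepsilon)\rceil$.

Run $O(\log K)$ independent instances of the algorithm and take medians, so that each query fails with probability at most $K^{-3}$. Add a clock of $O(\log K)$ bits. Once the coins are fixed, transitions then depend only on the state and the update. Let $S$ be the resulting space. We show that $S=\Omega(K/T^2)$ in each of two cases.

**Case $\alpha\ge4T_0$.** Take $g=\lfloor\min\{\alpha/(4T_0),(c_1/\varepsilon^2)^{1/d}\}\rfloor$, and use the stream of Section 4.2. With $\varphi^*=(A,B)$, ask for the counts in the two halfspaces
$$Q=\{z:z_d-Az_1-B\le a\cdot z'+q^3b\},\qquad Q_0=\{z:z_d-Az_1-B\le-1\}.$$
On the grid, $Q_0\subseteq Q$, and $Q_0$ contains no point of the winner. The set $Q\setminus Q_0$ contains at most $q^4$ integer points on any vertical line that can carry a background point. So it misses the background, except with probability $Kq^{-4}$.

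Except with probability $2K/q$, every value $a\cdot x+b$ is at distance at least $1/q$ from the integers. In that event, a surviving point of the winner lies in $Q$ exactly when its cell is in $W_0$ and its sign is $1$. The two counts then differ by $\frac12\sum_{c\in W_0}(g+D_c)$.

The two answers therefore give an estimate $\hat D$ of $\sum_{c\in W_0}D_c$, which we clip to $[-K,K]$. Its error $F=\sum_{c\in W_0}D_c-\hat D$ satisfies $|F|\le8\varepsilon K$, except with probability $O(K^{-3})$. Fix the algorithm's coins so that
$$\mathbb EF^2\le64\varepsilon^2K^2+O(1/K).\tag{9}$$

Choose $\delta$ with $(3\delta^2)^{1/3}=1/(2d+2)$, and suppose that $S\le\gamma K/T^2$. We have $\mathbb E\beta_c^4\le\mathbb ED_c^4\le3g^2$. Lemma 4.4 and Hölder's inequality, applied with a uniformly random cell, give
$$\mathbb E\|\beta\|^2\le K(\delta\sqrt g)^{2/3}(3g^2)^{1/3}=gm^d/2.$$

Let $\Lambda=\sum_ch_c(D_c-\beta_c)$. Fix the query and a cell $c\in W$. The view $O_c$ determines $M_T$, the deletions, and both halfspaces, so it determines $\hat D$. It also determines every $D_{c'}$ with $c'\ne c$. Hence $\mathbb E[F(D_c-\beta_c)]$ equals $g-\mathbb E\beta_c^2$ if $c\in W_0$, and is zero otherwise. The vector $\beta$ is independent of the query, so averaging over the query gives
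$$\mathbb E[F\Lambda]\ge gm^{d-1}-\mathbb E\|\beta\|^2/m\ge gm^{d-1}/2.$$
By Lemma 4.3,
$$\mathbb E\Lambda^2\le2g\|h\|^2+2\,\mathbb E\langle h,\beta\rangle^2=O(gm^{d-1}).$$
Cauchy–Schwarz now gives $\mathbb EF^2=\Omega(gm^{d-1})$, with a constant independent of $c_1$. But $\varepsilon^2K^2\le(d+1)^2c_1gm^{d-1}$ by (8). This contradicts (9) when $c_1$ is small.

**Case $\alpha<4T_0$.** Here a standard insertion-only argument suffices. Take $g=1$, and insert a single copy with frame $(0,0)$ and uniform marks. The answer for $Q$ gives an estimate $\hat D$ that satisfies (9) once the coins are fixed.

This time let $\beta_c$ be the conditional mean of $D_c$ given only the final state. By (I1) and (I2), $\mathbb E\|\beta\|^2\le2S$. With $\Lambda$ defined as before, we have $\mathbb E\Lambda^2\le\|h\|^2$ and $\mathbb E[\hat D\Lambda]=0$. By Cauchy–Schwarz and Lemma 4.3,
$$\mathbb E[F\Lambda]=m^{d-1}-\mathbb E\Big[\langle h,\beta\rangle\sum_{c\in W_0}D_c\Big]\ge m^{d-1}-O\big(\sqrt{m^{d-2}S}\big).$$
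Unless $S=\Omega(K)$, we reach the same contradiction.

In both cases, $K=\Omega(\min\{(\alpha/\varepsilon^2)^{d/(d+1)},\varepsilon^{-2}\}/\log(1/\varepsilon))$. The original algorithm uses $\Omega(K/(T^2\log K))$ bits, which proves the theorem. □

## 5 Extension of the Streaming Model: Repeated Points

We now allow a point to be inserted many times, with no keys to tell its occurrences apart. Theorem 4.1 remains valid, since the class of streams has grown.

Deterministic merging and reducing [16, 18], applied separately to insertions and deletions, counts in halfspaces with $\tilde O((\alpha/\varepsilon)^{2d/(d+1)})$ bits. This cannot be substantially improved.

**Theorem 5.1.** *Fix $d\ge2$. There is a constant $c>0$ with the following property. If $\varepsilon$ is sufficiently small and $1\le\alpha\le c\,\varepsilon^{-d}$, then every deterministic one-pass algorithm for halfspace counting over $\alpha$-bounded streams with repeated points uses $\Omega((\alpha/\varepsilon)^{2d/(d+1)})$ bits. A grid size and a stream length polynomial in $1/\varepsilon$ suffice.*

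*Proof.* Use the cells, queries, and test vectors of Section 4.1, with $m=\lfloor(c_2\alpha/\varepsilon)^{2/(d+1)}\rfloor$ for a small constant $c_2$. For small $c$ we have $K\ge(112\alpha)^2$. Suppose that the space $S$ is at most a sufficiently small constant times $K$.

Run $K$ rounds. In round $i$, draw a uniform vector $s^i\in\{\pm1\}^K$. For each cell $(x,y)$, insert the point $(x,\,y+(1-s^i_{(x,y)})/2)$. Let $M_i$ be the state after the round. Draw $\tilde s^i$ independently from the conditional distribution of $s^i$ given $(M_{i-1},M_i)$. Either vector takes the algorithm from $M_{i-1}$ to $M_i$.

Draw an independent query. Form one stream by using, in each round, the vector with the larger inner product with $h$. Form a second stream from the other vectors. Both streams reach the same state. Let $\Delta=\sum_i\pm(s^i-\tilde s^i)$ be the difference between their sums of vectors.

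Put $Y_i=\langle h,s^i-\tilde s^i\rangle$ and $\beta^i=\mathbb E[s^i\mid M_{i-1},M_i]$. By (I1) and (I2), $\mathbb E\|\beta^i\|^2\le2S$. Lemma 4.3 gives
$$\mathbb EY_i^2=2\|h\|^2-2\,\mathbb E\langle h,\beta^i\rangle^2\ge\|h\|^2.$$
Also $\mathbb EY_i^4\le48\|h\|^4$, so $\mathbb E|Y_i|\ge\|h\|/7$ by Hölder's inequality. Thus $\mathbb E\langle h,\Delta\rangle\ge K\|h\|/7$.

Given the query and the earlier rounds, each of $s^i$ and $\tilde s^i$ is uniform. By Bessel's inequality, the conditional mean of the $i$th term of $\Delta$ has norm at most 2. The centered terms are martingale differences with expected squared norm at most $4K$. Hence $\mathbb E\|\Delta\|^2\le16K^2$.

It follows that outcomes with $\|\Delta\|>224K$ contribute at most $K\|h\|/14$ to $\mathbb E\langle h,\Delta\rangle$. So some outcome satisfies
$$\|\Delta\|\le224K\qquad\text{and}\qquad\langle h,\Delta\rangle\ge K\|h\|/14.$$

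For this outcome, the two multisets share all but at most $\|\Delta\|_1/2\le112K^{3/2}\le K^2/\alpha$ of their $K^2$ points. Append to both streams the same deletions of shared points, leaving $N=\lceil K^2/\alpha\rceil$ survivors. Both streams are $\alpha$-bounded and end in the same state. Their counts in any halfspace therefore differ by at most $2\varepsilon N$.

For the halfspace $z_d\le a\cdot z'+b+j$, the difference of the counts is half the sum of $\Delta$ over $W_j$. Consequently,
$$Km^{(d-1)/2}/14\le\langle h,\Delta\rangle\le2^{d+2}\varepsilon N=O(\varepsilon K^2/\alpha).$$
This gives $m^{(d+1)/2}=\Omega(\alpha/\varepsilon)$, a contradiction when $c_2$ is small. □

## 6 Conclusion

For streams of distinct records, and up to polylogarithmic factors in space, deletions cost a randomized algorithm at most a factor $\sqrt\alpha$ in accuracy, whatever the family of bounded queries. For halfspaces, balls, and simplices on sufficiently large grids, this cost is unavoidable until plain sampling becomes optimal. For deterministic halfspace counting with repeated points and $\alpha\le c\,\varepsilon^{-d}$, the cost is the full factor $\alpha$.

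Two cases remain open: randomized algorithms with repeated points, and deterministic algorithms with distinct records. In both, the space for halfspaces lies between the bound of Theorem 4.1 and the bound obtained by scaling.

## References

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Trans. Database Syst.* **38** (2013).

[2] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* **10** (1990).

[3] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. *ACM Trans. Algorithms* **3** (2007).

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* **68** (2004).

[5] J. Bulánek, R. Kumar, R. Meka, J. Nelson, and T. Sarlós. A matrix factorization approach in turnstile streaming. arXiv:2607.28819, 2026.

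[6] B. Chazelle, J. Matoušek, and M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.* **13** (1995).

[7] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* **4** (1989).

[8] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms* **55** (2005).

[9] G. Frahling, P. Indyk, and C. Sohler. Sampling in dynamic data streams and applications. In *Proc. 21st SoCG*, 2005.

[10] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: Beyond the comparison model. In *Proc. 65th FOCS*, 2024.

[11] J. Hershberger, N. Shrivastava, S. Suri, and Cs. D. Tóth. Adaptive spatial partitioning for multidimensional data streams. *Algorithmica* **46** (2006), 97–117.

[12] Z. Huang and K. Yi. The communication complexity of distributed ε-approximations. In *Proc. 55th FOCS*, 2014.

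[13] R. Jayaram and D. P. Woodruff. Data streams with bounded deletions. In *Proc. 37th PODS*, 2018.

[14] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *Proc. 52nd STOC*, 2020.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. 46th STOC*, 2014.

[16] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* **13** (1995).

[17] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* **13** (1993).

[18] S. Suri, Cs. D. Tóth, and Y. Zhou. Range counting over multidimensional data streams. *Discrete Comput. Geom.* **36** (2006).

[19] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **8** (2015).

[20] Z. Wei and K. Yi. Tight space bounds for two-dimensional approximate range counting. *ACM Trans. Algorithms* **14** (2018).

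[21] F. Zhao, D. Agrawal, A. El Abbadi, and A. Metwally. SpaceSaving±: An optimal algorithm for frequency estimation and frequent items in the bounded-deletion model. *Proc. VLDB Endow.* **15** (2022).

[22] F. Zhao, S. Maiyya, R. Wiener, D. Agrawal, and A. El Abbadi. KLL±: Approximate quantile sketches over dynamic datasets. *Proc. VLDB Endow.* **14** (2021).
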